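# An Exchange Proof of the Optimality Condition for Regularized MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Yang and Zhang (2019) showed that the optimal policy of a regularized Markov decision process (MDP) is a thresholded function of its own Q-values, and used this to decide which regularizers give sparse policies. We give a short proof of their theorem. It moves a little probability from one action to another at a single state and reads the effect off a telescoping sum. It needs no Karush–Kuhn–Tucker (KKT) theorem, duality, Bellman optimality operator, fixed point theorem or root finding. The normalization term appears as an explicit maximum. The same computation yields the converse, and the sparsity theorems with explicit bounds on the regularization coefficient.

## 1 Introduction

In reinforcement learning, a bonus is often added to the reward so that the agent keeps several good actions in play. The choice of bonus decides what happens to the bad actions. Under the Shannon entropy all of them keep positive probability, while under the Tsallis entropy they can be dropped altogether [8, 9]. Li, Yang and Zhang [10] treated a general bonus $\lambda\phi(\pi(a|s))$. Their main theorem expresses the optimal policy through its Q-values and a state-dependent threshold, and their sparsity results rest on it.

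Existing derivations go through general optimization theory. The proof in [10] combines the KKT conditions, a lemma that solves the normalization equation, and the regularized Bellman optimality equation. Lee et al. [9], for Tsallis entropies, pass to occupancy measures, prove concavity there, and apply duality. The shortest complete route we can assemble from the literature has two stages. First, contraction and monotonicity of the regularized Bellman operators show that the optimal policy is greedy, as in Geist et al. [5]. Second, the greedy problem on the simplex is solved with a multiplier, as in Blondel et al. [2].

In this paper we show that neither stage is needed. We compare an optimal policy with a policy that differs from it in just two entries. The difference of the two objectives is exactly a positive factor times an explicit function of those entries. All the long-run effects of the change sit in the factor, and we discard it before taking a limit. Thus the only function we differentiate is $x\phi(x)$. The outcome is a single inequality, and the theorem is a rewriting of it.

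The two ingredients are classical: the performance difference identity and the exchange argument behind Gibbs' lemma. Our contribution is the observation that together they make up the whole proof. We prove both where they are used, and Appendix A gives their history.

## 2 Notation and preliminaries

**Markov decision processes.** The state space $\mathcal S$ is finite or countable and the action space $\mathcal A$ is finite. The transition kernel is $\mathbb P$, the initial distribution is $\mathbb P_0$, the rewards $r(s,a)$ lie in $[0,R_{\max}]$, and $\gamma\in[0,1)$. Policies are stationary and may be randomized. We write $V^*(s)$ for the supremum over policies of the unregularized discounted value, and put $Q^*(s,a)=r(s,a)+\gamma\mathbb E_{s'|s,a}V^*(s')$.

**Visited states.** For a policy $\pi$ started from $\mathbb P_0$, let
$$d^\pi(s)=\sum_{t\ge0}\gamma^t\,{\Pr}_\pi(s_t=s).$$
We say that $\pi$ *visits* $s$ if $d^\pi(s)>0$. Every state is visited if $\mathbb P_0$ has full support, or if $\gamma>0$ and the chain induced by $\pi$ is irreducible.

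## 3 Regularized MDPs

Fix $\lambda>0$ and a regularizer $\phi$. The regularized values of a policy are
$$
\begin{aligned}
V^\pi_\lambda(s)&=\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^t\big(r(s_t,a_t)+\lambda\phi(\pi(a_t|s_t))\big)\,\Big|\,s_0=s\Big],\\
Q^\pi_\lambda(s,a)&=r(s,a)+\gamma\,\mathbb E_{s'|s,a}V^\pi_\lambda(s').
\end{aligned}\tag{1}
$$
A policy is *optimal* if it maximizes $J(\pi)=\mathbb E_{s\sim\mathbb P_0}V^\pi_\lambda(s)$. It is *uniformly optimal* if it maximizes $V_\lambda^\pi(s)$ for all $s$ at once.

### 3.1 Assumption for regularizers

We use the hypothesis of [10] unchanged.

**Assumption 1.** *On $(0,1]$, the function $\phi$ is non-increasing and differentiable, $\phi(1)=0$, and $f(x)=x\phi(x)$ is strictly concave.*

An action of probability zero is never drawn, so we set $f(0)=0$. As in [10], $f'(0)$ denotes $\lim_{x\downarrow0}f'(x)$, which may be $+\infty$. Then $f'$ is strictly decreasing on $[0,1]$. Let $g$ be its inverse. The truncation $\max\{g(y),0\}$ is zero for $y\ge f'(0)$, so for $x\in[0,1]$ and real $y$,
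$$
x=\max\{g(y),0\}\quad\text{means}\quad
\begin{cases}f'(x)=y&\text{if }x>0,\\ f'(0)\le y&\text{if }x=0.\end{cases}\tag{2}
$$

Put $h=\phi(1/|\mathcal A|)$. If a distribution $p$ on $\mathcal A$ has $k$ nonzero entries, Jensen's inequality on those entries gives
$$
0\le\sum_a f(p(a))\le kf(1/k)=\phi(1/k)\le h. \tag{3}
$$
The uniform distribution attains $h$. By (3), the values in (1) are bounded.

### 3.2 Optimality and sparsity

The main result is Theorem 1 of [10]. Its proof is in Appendix B.

**Theorem 1.** *Let Assumption 1 hold, let $\pi$ be an optimal policy, and write $V=V^\pi_\lambda$ and $Q=Q^\pi_\lambda$. At every state $s$ visited by $\pi$ there is a real number $\mu(s)$ such that, for all actions $a$,*
$$Q(s,a)=r(s,a)+\gamma\,\mathbb E_{s'|s,a}V(s'),\tag{4a}$$
$$\pi(a|s)=\max\Big\{g\Big(\frac{\mu(s)-Q(s,a)}{\lambda}\Big),0\Big\},\tag{4b}$$
$$V(s)=\mu(s)-\lambda\sum_{b:\,\pi(b|s)>0}\pi(b|s)^2\,\phi'(\pi(b|s)).\tag{4c}$$
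*Explicitly, $\mu(s)=\max_a m(s,a)$, where $m(s,a)=Q(s,a)+\lambda f'(\pi(a|s))$.*

In [10] the condition is stated for all states, and the proof assumes that every policy induces an irreducible chain. Under that assumption, with $\gamma>0$, every state is visited and Theorem 1 gives the same conclusion. For a uniformly optimal policy it gives (4) at all states with no assumption on the chain or on $\gamma$, because we may choose $\mathbb P_0$ of full support. Otherwise nothing can be asserted at an unvisited state, since the policy can be changed there without affecting $J$.

The number $m(s,a)$ is the marginal value of putting more probability on $a$. The proof shows that an optimal policy uses only actions of the highest marginal value:
$$
\pi(a|s)>0\quad\Longrightarrow\quad m(s,b)\le m(s,a)\ \text{ for every }b. \tag{5}
$$
The right-hand side is finite. So if $f'(0)=\infty$, no action $b$ can have probability zero. This proves Theorem 2 of [10].

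**Theorem 2.** *Under Assumption 1, if $f'(0)=\infty$, an optimal policy gives positive probability to every action at every state it visits.*

**Controlling sparsity.** Two particular choices of $(a,b)$ in (5) give a quantitative form of Theorem 3 of [10]. The proof is in Appendix D.

**Theorem 3.** *Let Assumption 1 hold and let $\pi^*_\lambda$ be uniformly optimal.*

*(i) For all $s$ and $a$,*
$$\big|f'(\pi^*_\lambda(a|s))-f'(1/|\mathcal A|)\big|\le\frac{R_{\max}}{(1-\gamma)\lambda}.\tag{6}$$
*Hence $\pi^*_\lambda(a|s)\to1/|\mathcal A|$ uniformly as $\lambda\to\infty$, and all actions have positive probability for large $\lambda$.*

*(ii) If $f'(0)<\infty$ and $\pi^*_\lambda(a|s)>0$, then*
$$\max_bQ^*(s,b)-Q^*(s,a)\le\lambda\Big(f'(0)-f'(1)+\frac{\gamma h}{1-\gamma}\Big).\tag{7}$$
*Hence, for finite $\mathcal S$ and small $\lambda$, only maximizers of $Q^*(s,\cdot)$ are used. If each state has a unique maximizer, the fraction of state-action pairs with positive probability is then exactly $1/|\mathcal A|$.*

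The absence of ties is implicit in the proof in [10], and it cannot be omitted. If $r\equiv0$, the optimal policy is uniform for every $\lambda$.

### 3.3 Properties of regularized MDPs

For the converse of Theorem 1 we use the second assumption of [10], which makes $f$ continuous on $[0,1]$.

**Assumption 2.** $\lim_{x\downarrow0}x\phi(x)=0$.

**Theorem 4.** *Under Assumptions 1 and 2, exactly one tuple $(\pi,V,Q,\mu)$, with $\pi$ a policy and $V$ bounded, satisfies (4) at all states. In it, $\pi$ is the unique uniformly optimal policy and $V=V^\pi_\lambda$.*

The proof is in Appendix C. In particular, under both assumptions an optimal policy that visits every state is uniformly optimal.

Assumption 2 cannot be dropped from Theorem 4. Take $\phi(x)=1/x-x$, $\lambda=1$, $\gamma=0$, one state, and two actions with rewards $2$ and $0$. Playing the second action with probability $p$ earns $3-2p^2$ for $0<p<1$, earns $2$ for $p=0$, and earns $0$ for $p=1$. No policy is optimal, yet $p=0$ satisfies (4) with $\mu=0$.

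## 4 Conclusion

The optimality condition of Li, Yang and Zhang says that no small transfer of probability between two actions is profitable. A telescoping sum proves this directly from the definition of an optimal policy. The threshold formula, the value formula and the sparsity theorems all follow from the resulting inequality (5).

# Appendix

## A Related Work

**Optimality conditions under regularization.** Lee et al. [8] obtained the quadratic Tsallis case from the KKT conditions, and [9] covered all positive entropic indices through occupancy measures. The proof in [10] differentiates a Lagrangian while holding the state distribution and the Q-values fixed. Justifying that step takes a further argument, such as the policy gradient theorem or Bellman's principle. The proof then locates $\mu$ by the intermediate value theorem and derives (4c) from the Bellman optimality equation.

The two-stage route of Section 1 combines [5, Theorem 1] with [2, Proposition 5]. As stated, the first of these requires a strongly concave bonus, which Assumption 1 does not provide. For a single decision, the link between sparsity and a finite $f'(0)$ is in [2, Section 5].

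**Direct comparison of policies.** Identity (8) below is the performance difference identity [7], which underlies Howard's policy improvement [6]. A regularized form is [11, Lemma 1], and the related policy improvement inequality is [10, Lemma 7]. Building MDP theory on such identities is the approach of Cao and coauthors [3]. Bhandari and Russo [1] pass from stationarity of the objective to a Bellman-type equation by way of the policy gradient theorem.

Closest to our argument is O'Donoghue [11], who starts from the Bellman optimality equation and its first-order condition, and then uses the identity to bound suboptimality. The sufficiency step in Appendix C is essentially that calculation. Appendix B runs in the opposite direction and obtains the optimality condition from the identity.

**Resource allocation.** The principle that an optimal allocation equalizes marginal returns on its support is known as Gibbs' lemma. Its proof by a transfer between two coordinates is standard; see [4, 12].

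## B Proof for the Optimality Condition

We begin with the telescoping sum. Let $V$ be any bounded function and define $Q$ by (4a). For a policy $\sigma$, put
$$G^\sigma(s)=\sum_a\big[\sigma(a|s)Q(s,a)+\lambda f(\sigma(a|s))\big]-V(s).$$
Along every trajectory, $\sum_t\gamma^t\big(\gamma V(s_{t+1})-V(s_t)\big)=-V(s_0)$. Add this to the regularized return of $\sigma$ and take expectations, conditioning the $t$-th term on $s_t$. The series converge absolutely in mean by (3), and we get
$$
J(\sigma)-\mathbb E V(s_0)=\sum_{t\ge0}\gamma^t\,\mathbb E_\sigma G^\sigma(s_t)=\sum_s d^\sigma(s)\,G^\sigma(s).\tag{8}
$$

**Proof for Theorem 1.** Take $V=V^\pi_\lambda$. Then (4a) is the definition of $Q$, and conditioning on the first step in (1) gives $G^\pi\equiv0$.

Fix a visited state $s$ and actions $a\ne b$ with $p=\pi(a|s)>0$. Put $q=\pi(b|s)$. For $0<\varepsilon<p$, let $\sigma$ be $\pi$ with probability $\varepsilon$ moved from $a$ to $b$ at $s$. Every finite path that is possible under $\pi$ remains possible under $\sigma$, so $d^\sigma(s)>0$. Since $G^\sigma$ vanishes away from $s$, optimality and (8) give
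$$0\ge J(\sigma)-J(\pi)=d^\sigma(s)\,G^\sigma(s).$$
Thus $G^\sigma(s)\le0=G^\pi(s)$. After division by $\varepsilon$, this reads
$$Q(s,b)+\lambda\,\frac{f(q+\varepsilon)-f(q)}{\varepsilon}\ \le\ Q(s,a)+\lambda\,\frac{f(p)-f(p-\varepsilon)}{\varepsilon}.$$
Letting $\varepsilon\downarrow0$ proves (5). This includes $q=0$, where the left quotient is $\phi(\varepsilon)\ge\phi(\varepsilon)+\varepsilon\phi'(\varepsilon)=f'(\varepsilon)\to f'(0)$.

By (5), $m(s,\cdot)$ equals its maximum $\mu(s)$ on the support of $\pi(\cdot|s)$, and so $\mu(s)$ is finite. In other words, every action $a$ satisfies $f'(\pi(a|s))\le(\mu(s)-Q(s,a))/\lambda$, with equality when $\pi(a|s)>0$. By (2), this is (4b).

Finally, average $m(s,\cdot)$ over the support with weights $\pi(\cdot|s)$ and use $xf'(x)=f(x)+x^2\phi'(x)$:
$$
\mu(s)=V(s)+G^\pi(s)+\lambda\sum_{a:\,\pi(a|s)>0}\pi(a|s)^2\phi'(\pi(a|s)).\tag{9}
$$
Since $G^\pi(s)=0$, this is (4c). ∎

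No other value of $\mu(s)$ makes the right-hand sides of (4b) sum to one. Changing $\mu(s)$ moves every positive term strictly in one direction and moves no term in the other.

For a uniformly optimal policy, the proof also works on any measurable state space with measurable singletons. Start the process at $s$ and use the middle expression in (8); then $d^\sigma(s)\ge1$.

## C Proof for Sufficiency, Uniqueness and Existence

**Proof for Theorem 4.** *Sufficiency.* Let $(\pi,V,Q,\mu)$ satisfy (4) at all states, with $V$ bounded, and define $m$ as in Theorem 1. By (2) and (4b), $m(s,a)\le\mu(s)$, with equality on the support of $\pi(\cdot|s)$. Hence (9) holds, and (4c) gives $G^\pi\equiv0$. By (8), started from each state in turn, $V=V^\pi_\lambda$.

The function $f$ is continuous on $[0,1]$ and $f'$ is strictly decreasing. So $f(y)-f(x)\le f'(x)(y-x)$ whenever $f'(x)$ is finite, with strict inequality for $y\ne x$. For any policy $\sigma$ it follows that
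$$G^\sigma(s)=G^\sigma(s)-G^\pi(s)\le\sum_a m(s,a)\big(\sigma(a|s)-\pi(a|s)\big)\le\mu(s)-\mu(s)=0.$$
The first inequality is strict if $\sigma(\cdot|s)\ne\pi(\cdot|s)$. Now (8), started from $s$, gives $V^\sigma_\lambda(s)\le V(s)$, again strictly if $\sigma(\cdot|s)\ne\pi(\cdot|s)$. Thus $\pi$ is uniformly optimal and no other policy is.

*Uniqueness.* We have just seen that $\pi$ and $V$ are determined. Then (4a) determines $Q$ and (4c) determines $\mu$.

*Existence.* Take $\mathbb P_0$ of full support. The set of policies is a countable product of simplices, hence compact. The expected regularized reward at time $t$ is a sum, over paths $(s_0,a_0,\dots,s_t)$, of continuous functions of the policy. Each term is at most
$$(R_{\max}+\lambda h)\,\mathbb P_0(s_0)\prod_{i<t}\mathbb P(s_{i+1}|s_i,a_i),$$
and these bounds have the finite sum $(R_{\max}+\lambda h)|\mathcal A|^t$. So the expected reward at time $t$ is continuous in the policy. It lies in $[0,R_{\max}+\lambda h]$, so the discounted sum $J$ is continuous too and attains its maximum. By Theorem 1, a maximizer satisfies (4) at all states. ∎

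## D Proof for the Control of Sparsity

**Proof for Theorem 3.** Write $\pi=\pi^*_\lambda$, and let $V$ and $Q$ be its regularized values. By (3), the expected bonus per step lies in $[0,\lambda h]$ for every policy, and it equals $\lambda h$ for the uniform policy. Taking suprema over policies gives
$$
0\le V-V^*\le\frac{\lambda h}{1-\gamma},\qquad
0\le V-\frac{\lambda h}{1-\gamma}\le\frac{R_{\max}}{1-\gamma}.\tag{10}
$$
The first of these is the performance bound of [10, Theorem 5]; see also [5].

(i) By (4a) and the second bound in (10), all Q-values lie in an interval of length $R_{\max}/(1-\gamma)$. Apply (5) with $a$ a most likely action and $b$ a least likely action at $s$:
$$\lambda\big(f'(\pi(b|s))-f'(\pi(a|s))\big)\le Q(s,a)-Q(s,b)\le\frac{R_{\max}}{1-\gamma}.$$
The interval $[\pi(b|s),\pi(a|s)]$ contains $1/|\mathcal A|$ and every entry of $\pi(\cdot|s)$. Since $f'$ is decreasing, (6) follows. Since it is strictly decreasing, $f'(x)\to f'(1/|\mathcal A|)$ forces $x\to1/|\mathcal A|$. The convergence is uniform because the bound in (6) does not depend on $s$ or $a$.

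(ii) By (4a) and the first bound in (10), $0\le Q-Q^*\le\gamma\lambda h/(1-\gamma)$. Let $\pi(a|s)>0$ and let $b$ maximize $Q^*(s,\cdot)$. By (5),
$$Q(s,b)-Q(s,a)\le\lambda\big(f'(\pi(a|s))-f'(\pi(b|s))\big)\le\lambda\big(f'(0)-f'(1)\big).$$
These two estimates give (7). If $\mathcal S$ is finite, the left side of (7) takes only finitely many values, none of which depends on $\lambda$. For small $\lambda$ it must therefore be zero whenever $\pi(a|s)>0$. ∎
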